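\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,fullpage}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\rl}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\Prox}{\textsf{Prox}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Searching over the Proximal Parameter: Nearly Optimal Constants for Nonsmooth Weakly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to within a factor of $27/22$, the leading constant in the oracle complexity of making the Moreau envelope gradient small for $\rho$-weakly convex $L$-Lipschitz functions with initial gap $\Delta$. As $\varepsilon\to0$, a deterministic method returns an $\varepsilon$-stationary point after $(27/4+o(1))\rho L^2\Delta/\varepsilon^4$ oracle calls, while every method, including randomized ones, needs $(11/2)\rho L^2\Delta/\varepsilon^4$ calls. The previous constants were $16$, from the analyses of Davis and Drusvyatskiy and of Das Gupta, Van Parys, and Ryu, and $2^{-29}$, from the lower bound of Li and Pan. Both new bounds hold for every envelope parameter and, in expectation, for stochastic oracles. Finally, when performance is averaged over all queried points, we reduce the constant from $16$ to any number above $12$.
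\end{abstract}

\tableofcontents

\section{Introduction}

Davis and Drusvyatskiy \cite{DD} showed that the subgradient method makes the gradient of the Moreau envelope small on nonsmooth weakly convex functions. For a $1$-weakly convex $f$ with $L$-bounded subgradients and initial gap $R^2$, their analysis gives the rate $4LR/\sqrt{N+1}$. Das Gupta, Van Parys, and Ryu \cite[Theorem~1 and Corollary~1]{DVR} then optimized the stepsize together with a potential function. With $\kappa=R/L$, they proved
\begin{equation}\label{eq:source}
\frac1{N+1}\sum_{i=0}^N\|\nabla f_{1/2}(x_i)\|^2\le\frac{L^2\big(2\sqrt{4\kappa^2(N+1)+1}-1\big)}{N+1}=(4+o(1))\frac{LR}{\sqrt N}.
\end{equation}

However, this refinement affects only lower-order terms. The order $LR/\sqrt N$ is now known to be optimal \cite{LP}, so the room that remains is in the leading constant, for which the known upper and lower bounds are far apart.

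\paragraph{Contribution.}
We lower the leading constant in \eqref{eq:source} and show that little further improvement is possible. Our main result is that the best worst-case value of $\|\nabla f_{1/2}(\hat x)\|^2$, over all methods that return a point $\hat x$ after $N$ oracle calls, lies between
\[
\sqrt{\frac{11}{2}}\,\frac{LR}{\sqrt N}\approx2.345\,\frac{LR}{\sqrt N}
\qquad\text{and}\qquad
\Big(\frac{3\sqrt3}{2}+o(1)\Big)\frac{LR}{\sqrt N}\approx2.598\,\frac{LR}{\sqrt N}
\]
for large $N$. The upper bound uses the same assumptions as \eqref{eq:source}. It is attained deterministically at one identified point, whereas \eqref{eq:source} does not say which iterate is good. The same bounds hold with any envelope parameter $s\in(0,1)$ in place of $1/2$. For the measure of \eqref{eq:source} itself, the mean over all queried points, we obtain any constant above $2\sqrt3\approx3.464$. Table~\ref{tab} summarizes these results.

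\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Bound & Previous $C^2$ & This work\\
\midrule
Upper, returned point, exact oracle & $16$ \cite{DD,DVR} & $27/4$ (Theorem~\ref{thm:det})\\
Upper, returned point, stochastic oracle & $16$ \cite{DD} & $27/4$ (Corollary~\ref{cor:rand})\\
Upper, mean over all queries & $16$ \cite{DD,DVR} & any $C^2>12$ (Theorem~\ref{thm:mean})\\
Lower, all methods & $2^{-29}$ \cite{LP} & $11/2$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\caption{Leading constants. The rate $CLR/\sqrt N$ corresponds to $C^2\rho L^2\Delta/\varepsilon^4$ oracle calls.\label{tab}}
\end{table}

\subsection{Prior work}

The closest upper bounds are those of \cite{DD,DVR}. Rubbens and Hendrickx \cite{RH} found exact interpolation conditions for the function class and used them to sharpen performance estimation bounds for the subgradient iterates. The order $\varepsilon^{-4}$ is also attained by the proximally guided method of Davis and Grimmer \cite{DG} and by the proximal descent method of Liao and Zheng \cite{LZ}. We know of no earlier guarantee with a leading constant below $4$.

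Our upper bounds start from the one-step estimate of \cite{DD}. We combine it with the classical formula for the derivative of the envelope in its parameter, familiar from the theory of gradient flows \cite[\S3.1]{AGS}. As in \cite{DG}, proximal points are computed by a subgradient method, for which we use the scheme of Lacoste-Julien, Schmidt, and Bach \cite{LSB}. A short second phase that selects among candidates goes back to Ghadimi and Lan \cite{GL}. The new step is to search over the proximal parameter and then move to a point off the trajectory.

Li and Pan \cite[Theorem~3.1]{LP} proved that $2^{-29}\rho L^2\Delta/\varepsilon^4$ calls are necessary. Liu \cite{Liu} and Liu and Wu \cite{LW} obtained bounds of the same order for parallel methods and large gaps. These works aim at the order of the complexity, and they couple many max-affine blocks. We use a single chain in the style of Nemirovski and Yudin \cite{NY}, bent by a scalar profile that satisfies a differential inequality. Several of our auxiliary devices appear in earlier work:
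\begin{itemize}
\item a penalty on negative coordinates and an estimate of the radial derivative \cite{Liu};
\item a Huber function applied to nested tails of a vector \cite{LW};
\item random rotations \cite{WS,CDHS} combined with a radial term \cite{DGz}, as in \cite{LP,Liu,LW}.
\end{itemize}

\subsection{Organization}

We fix the setup in \S\ref{sec:setup}. In \S\ref{sec:upper}, we derive a potential function inequality and turn it into methods. In \S\ref{sec:lower}, we construct the hard function and prove the lower bound. The appendix verifies the properties of one explicit polynomial. No proof relies on a numerical solver.

\section{Background and problem setup}\label{sec:setup}

We use $[a:b]$ for the integers from $a$ to $b$ and $\ip{\cdot}{\cdot}$ for the Euclidean inner product. Vector inequalities, $x_+=\max\{x,0\}$, and $x_-=\max\{-x,0\}$ are understood entrywise.

\paragraph{Function class.}
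The class $\mathcal W_{\rho,L}$ consists of the functions $f\colon\rl^d\to\rl$, in any dimension, for which $f+\frac\rho2\|\cdot\|^2$ is convex and all subgradients have norm at most $L$. Here $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Dividing $f$ by $\rho$, we take $\rho=1$ throughout, so that
\begin{equation}\label{eq:wc}
f(y)\ge f(x)+\ip{g}{y-x}-\tfrac12\|y-x\|^2,\qquad g\in\partial f(x).
\end{equation}
For $t\in(0,1)$, define
\[
f_t(x)=\min_y\Big\{f(y)+\frac{\|y-x\|^2}{2t}\Big\},\qquad v_t(x)=\frac{x-y_t(x)}t,\qquad\Gamma_t(x)=f(x)-f_t(x),
\]
where $y_t(x)$ is the unique minimizer. The envelope $f_t$ is continuously differentiable, with $\nabla f_t(x)=v_t(x)\in\partial f(y_t(x))$ \cite{DD}.

\paragraph{Initial condition.}
As in \cite{DVR}, we assume that $f$ attains its minimum $f_\star$ and that
\begin{equation}\label{eq:init}
f_{1/2}(x_0)-f_\star\le R^2.
\end{equation}
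This is implied by $f(x_0)-f_\star\le R^2$, which our hard functions satisfy.

\paragraph{Oracles and methods.}
An \emph{exact oracle} returns $f(x)$ and an arbitrary $g\in\partial f(x)$. A \emph{stochastic oracle} returns only a random $g$ such that, conditionally on the past, $\E g\in\partial f(x)$ and $\E\|g\|^2\le L^2$. A method knows $L$, $R$, and $N$, makes at most $N$ adaptively chosen calls, and returns a point $\hat x$. Its performance is $\E\|\nabla f_s(\hat x)\|^2$ for a fixed $s\in(0,1)$. Asymptotic notation refers to $N\to\infty$ with $L$, $R$, and $s$ fixed.

\subsection{Changing the proximal parameter}

\begin{lem}\label{lem:env}
Let $f\in\mathcal W_{1,L}$, let $s,t\in(0,1)$, and set $\omega_s=2/(s(1-s))$.
\begin{enumerate}
\item[(i)] The gradient $\nabla f_s$ is $\omega_s$-Lipschitz, and for all $x,\hat v\in\rl^d$,
\[
\|\nabla f_s(x+(s-t)\hat v)\|\le\|v_t(x)\|+\omega_s\|\hat v-v_t(x)\|.
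\]
\item[(ii)] If $s<t$, then
\begin{equation}\label{eq:sandwich}
\Big(\frac1{2s}-\frac1{2t}\Big)\|x-y_s(x)\|^2\le f_s(x)-f_t(x)\le\Big(\frac1{2s}-\frac1{2t}\Big)\|x-y_t(x)\|^2.
\end{equation}
\item[(iii)] We have $\Gamma_t(x)=\frac12\int_0^t\|v_r(x)\|^2\,dr$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Apply \eqref{eq:wc} in both directions at $y=y_s(x)$ and $y'=y_s(x')$. This gives $\ip{x-x'}{y-y'}\ge(1-s)\|y-y'\|^2$. So $y_s$ is $1/(1-s)$-Lipschitz and $v_s$ is $\omega_s$-Lipschitz. If $v\in\partial f(y)$, then $y$ satisfies the optimality condition of the strongly convex problem defining $y_s(y+sv)$, and hence $\nabla f_s(y+sv)=v$. Taking $y=y_t(x)$ and $v=v_t(x)$ gives $\nabla f_s(x+(s-t)v_t(x))=v_t(x)$. The Lipschitz bound finishes the proof.

(ii) Insert $y_s(x)$ into the problem defining $f_t(x)$, and $y_t(x)$ into the one defining $f_s(x)$.

(iii) By (ii), $\|x-y_r(x)\|$ is nondecreasing in $r$. Summing \eqref{eq:sandwich} over finer and finer partitions of $[s,t]$ gives $f_s(x)-f_t(x)=\int_s^t\|x-y_r(x)\|^2/(2r^2)\,dr$. Now let $s\to0$, using $0\le f-f_s\le sL^2/2$.
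\end{proof}

Part (i) shows that a small $v_t(x)$ for \emph{any} $t$ yields a point where $\nabla f_s$ is equally small, provided that we can compute $v_t(x)$.

\subsection{Computing one proximal point}

For $t\in(0,2/3]$, the function $\phi(w)=f(w)+\|w-x\|^2/(2t)$ is strongly convex with modulus $\mu=1/t-1\ge1/(3t)$. The routine $\Prox(x,t,n)$ makes $n$ oracle calls. It sets $w_1=x$ and
\[
w_{i+1}=\Pi\Big(w_i-\frac{2}{\mu(i+1)}\Big(g_i+\frac{w_i-x}t\Big)\Big),\qquad i\in[1:n],
\]
where $g_i$ is the oracle's answer at $w_i$ and $\Pi$ projects onto the ball with center $x$ and radius $tL$. With $\pi_i=2i/(n(n+1))$, it returns $\hat v=(x-\sum_{i=1}^n\pi_iw_i)/t$. With an exact oracle, it also returns $\hat f=\sum_{i=1}^n\pi_i\phi(w_i)$.

\begin{lem}[after \cite{LSB}]\label{lem:prox}
With a stochastic oracle, $\E\|\hat v-v_t(x)\|^2\le144L^2/n$. With an exact oracle,
\[
\|\hat v-v_t(x)\|\le\frac{12L}{\sqrt n},\qquad0\le\hat f-f_t(x)\le\frac{16L^2}n,\qquad\|w_i-y_t(x)\|\le\frac{8L}{\sqrt i}.
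\]
\end{lem}

\begin{proof}
The ball contains $y_t(x)$, and the search directions have second moment at most $4L^2$. Let $e_i=\E\|w_i-y_t(x)\|^2$. Expanding $e_{i+1}$ and using strong convexity gives
\[
i\,\E[\phi(w_i)-f_t(x)]\le\frac\mu4\big(i(i-1)e_i-i(i+1)e_{i+1}\big)+\frac{4L^2}\mu.
\]
Summing gives $e_i\le16L^2/(\mu^2i)\le64L^2/i$ and $\sum_i\pi_i\E[\phi(w_i)-f_t(x)]\le24tL^2/n$. By Jensen's inequality and strong convexity, $t^2\E\|\hat v-v_t(x)\|^2\le(2/\mu)24tL^2/n\le144t^2L^2/n$.
\end{proof}

The gradient norms we aim for have order $N^{-1/4}$. One proximal point can therefore be computed to higher-order accuracy with $o(N)$ calls.

\section{Efficient methods from a potential function}\label{sec:upper}

\subsection{Potential function analysis}

Let $y=y_t(x)$. For any vector $g$, inserting $y$ into the definition of $f_t(x-hg)$ gives
\[
f_t(x-hg)\le f_t(x)-\frac ht\ip g{x-y}+\frac{h^2}{2t}\|g\|^2.
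\]
If $g\in\partial f(x)$, then \eqref{eq:wc} gives
\[
\ip g{x-y}\ge f(x)-f(y)-\tfrac12\|x-y\|^2=\Gamma_t(x)+\frac{t(1-t)}2\|v_t(x)\|^2.
\]
Hence, for either oracle and any $h>0$,
\begin{equation}\label{eq:step}
\E f_t(x-hg)\le f_t(x)-\frac ht\Big(\Gamma_t(x)+\frac{t(1-t)}2\|v_t(x)\|^2\Big)+\frac{h^2L^2}{2t}.
\end{equation}

The analyses of \cite{DD,DVR} in effect replace $\Gamma_t(x)$ by its lower bound $\frac12t(1-t)\|v_t(x)\|^2$. We keep it. By Lemma~\ref{lem:env}(iii), the parenthesis in \eqref{eq:step} is $t(2-t)/2$ times a weighted average of $\|v_r(x)\|^2$ over $r\in(0,t]$. Optimizing $h$ then leads to the constant $2\sqrt2/((2-t)\sqrt t)$, which is smallest at $t=2/3$. For this choice, the average is
\begin{equation}\label{eq:Psi}
\Psi(x)=\frac94\Gamma_{2/3}(x)+\frac14\|v_{2/3}(x)\|^2=\frac98\int_0^{2/3}\|v_r(x)\|^2\,dr+\frac14\|v_{2/3}(x)\|^2.
\end{equation}
Since $f_\star\le f_{2/3}\le f_{1/2}$, telescoping \eqref{eq:step} proves the following theorem.

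\begin{thm}\label{thm:pot}
Let $f\in\mathcal W_{1,L}$ and $x_0$ satisfy \eqref{eq:init}. Let $x_{k+1}=x_k-hg_k$, where $h>0$ and $g_k$ comes from an exact or stochastic oracle. Then, conditionally on the past,
\begin{equation}\label{eq:pot}
\Psi(x_k)\le\frac3{2h}\big(f_{2/3}(x_k)-\E f_{2/3}(x_{k+1})\big)+\frac98hL^2.
\end{equation}
In particular, for every $K\ge1$, the stepsize $h=2R/(L\sqrt{3K})$ yields
\[
\frac1K\sum_{k=0}^{K-1}\E\Psi(x_k)\le\frac{3\sqrt3}2\,\frac{LR}{\sqrt K}.
\]
\end{thm}

If $r$ is uniform on $(0,8/9)$ and $t=\min\{r,2/3\}$, then $\E\|v_t(x)\|^2=\Psi(x)$. Lemmas~\ref{lem:env}(i) and~\ref{lem:prox}, together with Minkowski's inequality, therefore give a first method.

\begin{cor}\label{cor:rand}
In the setting of Theorem~\ref{thm:pot}, let $h=2R/(L\sqrt{3K})$. Independently draw $k$ uniformly from $[0:K-1]$ and $t$ as above. Compute $\hat v$ by $\Prox(x_k,t,n)$ and return $\hat x=x_k+(s-t)\hat v$. This takes at most $K+n$ calls, and
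\[
\big(\E\|\nabla f_s(\hat x)\|^2\big)^{1/2}\le\Big(\frac{3\sqrt3}2\,\frac{LR}{\sqrt K}\Big)^{1/2}+\frac{12\omega_sL}{\sqrt n}.
\]
With $n=\lceil N^{5/6}\rceil$ and $K=N-n$, we get $\E\|\nabla f_s(\hat x)\|^2\le\big(\frac{3\sqrt3}2+O(N^{-1/6})\big)LR/\sqrt N$.
\end{cor}

\subsection{A deterministic method}

Estimating $\Psi$ at every iterate would be too expensive. However, the right-hand side of \eqref{eq:pot} telescopes over every interval of indices, so bisection can locate a short interval containing a good iterate. Algorithm~\ref{alg} does this.

\begin{algorithm}[ht]
\caption{Given $(L,R,s,K)$ and an exact oracle, returns a nearly stationary point}\label{alg}
Set $h=2R/(L\sqrt{3K})$, $J=\lceil K^{1/12}\rceil$, $n_1=\lceil K/J\rceil$, $n_2=\lceil J^2\sqrt K\rceil$, and $t_j=2j/(3J)$.

\textbf{Stage 1.} Generate the trajectory.
\begin{itemize}
\item Compute $x_{k+1}=x_k-hg_k$ for $k\in[0:K-1]$.
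\end{itemize}
\textbf{Stage 2.} Locate an interval of slow decrease.
\begin{itemize}
\item Let $\hat f_k$ be the value returned by $\Prox(x_k,2/3,n_1)$, computed once and only when needed. Let $\sigma(a,b)=(\hat f_a-\hat f_b)/(b-a)$.
\item Start from $(a,b)=(0,K)$. While $b-a\ge2J^2$, set $m=\lfloor(a+b)/2\rfloor$ and replace $(a,b)$ by whichever of $(a,m)$ and $(m,b)$ has smaller $\sigma$.
\end{itemize}
\textbf{Stage 3.} Search over the proximal parameter.
\begin{itemize}
\item For $k\in[a:b-1]$ and $j\in[1:J]$, compute $\hat v_{k,j}$ by $\Prox(x_k,t_j,n_2)$.
\end{itemize}
\textbf{Return:} $\hat x=x_k+(s-t_j)\hat v_{k,j}$ for a pair $(k,j)$ minimizing $\|\hat v_{k,j}\|$.
\end{algorithm}

\begin{thm}\label{thm:det}
Let $f\in\mathcal W_{1,L}$ and $x_0$ satisfy \eqref{eq:init}, and let $s\in(0,1)$. For a suitable $K=N-O(N^{11/12}\log N)$, Algorithm~\ref{alg} makes at most $N$ oracle calls and returns $\hat x$ with
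\[
\|\nabla f_s(\hat x)\|^2\le\Big(\frac{3\sqrt3}2+O(N^{-1/12}\log N)\Big)\frac{LR}{\sqrt N}.
\]
The implied constant depends only on $L/R$ and $s$.
\end{thm}

\begin{proof}
The number of calls is at most $K+(3+\log_2K)n_1+2J^3n_2=K+O(K^{11/12}\log K)$, which determines $K$. We may assume that $K\ge J^2$.

Let $\delta=16L^2/n_1$ be the error bound for the values $\hat f_k$. Since $\sigma(a,b)$ is a convex combination of $\sigma(a,m)$ and $\sigma(m,b)$, it never increases during Stage~2. Initially it is at most $(R^2+\delta)/K$. The final interval satisfies $J^2\le b-a<2J^2$, and so
\[
\frac{f_{2/3}(x_a)-f_{2/3}(x_b)}{b-a}\le\frac{R^2}K+\frac{2\delta}{J^2}\le\frac{R^2}K\Big(1+\frac{32L^2}{JR^2}\Big).
\]
Averaging \eqref{eq:pot} over $[a:b-1]$ shows that some $k$ in this range satisfies
\[
\Psi(x_k)\le\frac{3\sqrt3}2\,\frac{LR}{\sqrt K}\Big(1+\frac{16L^2}{JR^2}\Big).
\]
Next, the left inequality of \eqref{eq:sandwich} gives $\Gamma_{2/3}(x)\ge\frac1{3J}\sum_{j=1}^{J-1}\frac j{j+1}\|v_{t_j}(x)\|^2$. By \eqref{eq:Psi},
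\[
\Psi(x_k)\ge\Big(1-\frac{1+\log J}J\Big)\min_{j\in[1:J]}\|v_{t_j}(x_k)\|^2.
\]
Finally, every $\hat v_{k,j}$ has error at most $12L/\sqrt{n_2}$, so Lemma~\ref{lem:env}(i) gives
\[
\|\nabla f_s(\hat x)\|\le\min_{k\in[a:b-1],\,j\in[1:J]}\|v_{t_j}(x_k)\|+\frac{12(2+\omega_s)L}{JK^{1/4}}.
\]
The last three displays prove the claim.
\end{proof}

\subsection{Averaging over all queried points}

The measure in \eqref{eq:source} charges a method for every point it visits. To improve the constant for this measure, we adapt the stepsize to the remaining gap, and we stop moving once staying is cheaper than continuing. In this subsection, the oracle is exact, $W(x)=\|\nabla f_{1/2}(x)\|^2$, and $\Gamma=\Gamma_{1/2}$. Strong convexity of the proximal problem gives $\Gamma\ge W/8$.

\paragraph{The method.}
Fix $\eta\in(0,1)$. Obtain $\hat f$ from $\Prox(x_0,1/2,\lceil16L^2/(\eta R^2)\rceil)$, and set $\underline f=\hat f-(1+2\eta)R^2$. Then
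\begin{equation}\label{eq:under}
f_\star-\underline f\ge\eta R^2,\qquad f_{1/2}(x_0)-\underline f\le(1+2\eta)R^2.
\end{equation}
Let $n=\lceil N^{2/3}\rceil$, $p=N^{-5/6}$, and $m_k=(1+\eta)N-k$. For $k\in[0:N-1]$, query $x_k$. With probability $p$, obtain $\hat f_k$ from $\Prox(x_k,1/2,n)$, and stop if
\begin{equation}\label{eq:test}
4\big(f(x_k)-\hat f_k\big)\le2\sqrt3(1+\eta)L\sqrt{(\hat f_k-\underline f)/m_k}.
\end{equation}
Unless the loop has stopped, set
\[
x_{k+1}=x_k-h_kg_k,\qquad h_k=\frac1L\sqrt{3(f(x_k)-\underline f)/m_k}.
\]
On stopping at index $T$, draw $t$ uniformly from $(0,1/2)$, obtain $\hat v$ from $\Prox(x_T,t,n)$, and spend all remaining calls at $\hat x=x_T+(1/2-t)\hat v$. The method is cut off after $N$ calls in total.

\begin{thm}\label{thm:mean}
Let $f\in\mathcal W_{1,L}$ and $x_0$ satisfy \eqref{eq:init}. Let $z_1,\dots,z_N$ be all the points queried by this method, including those inside $\Prox$. For fixed $\eta$,
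\[
\frac1N\sum_{i=1}^N\E\|\nabla f_{1/2}(z_i)\|^2\le\Big(2\sqrt3(1+\eta)(1+2\eta)+O(N^{-1/12})\Big)\frac{LR}{\sqrt N}.
\]
\end{thm}

\begin{proof}
We let the loop run without the cutoff, which only adds nonnegative terms, and set $T=N$ if it never stops. Define
\[
\Delta_k=f_{1/2}(x_k)-\underline f,\qquad E_k=L\sqrt{\Delta_k/m_k},\qquad V_k=2\sqrt3L\sqrt{\Delta_km_k}=2\sqrt3\,m_kE_k.
\]
Then $h_k^2L^4=3E_k^2(1+\Gamma(x_k)/\Delta_k)$. Concavity of $(\Delta,m)\mapsto\sqrt{\Delta m}$ and \eqref{eq:step} with $t=1/2$ give
\begin{align*}
V_{k+1}-V_k&\le\frac{\sqrt3L^2}{E_k}\Big(-2h_k\big(\Gamma(x_k)+\tfrac18W(x_k)\big)+h_k^2L^2\Big)-\sqrt3E_k\\
&\le-6\Gamma(x_k)-\tfrac34W(x_k)+2\sqrt3E_k+3\sqrt3\,\frac{E_k}{\Delta_k}\Gamma(x_k).
\end{align*}
By \eqref{eq:under}, $E_k/\Delta_k\le L/(\eta R\sqrt N)$. Using $2\Gamma\ge W/4$, we obtain for large $N$
\begin{equation}\label{eq:V}
W(x_k)+V_{k+1}-V_k\le\frac{V_k}{m_k}-\frac4{1+\eta}\Gamma(x_k).
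\end{equation}
In particular, $V_k\le e^{1/\eta}V_0$, so $V_k/m_k=O(N^{-1/2})$. Whenever the right-hand side of \eqref{eq:V} is positive, the test \eqref{eq:test} succeeds if it is run, because $\hat f_k\ge f_{1/2}(x_k)$. The expected number of such indices $k<T$ is thus at most $1/p$. Since $W(x_T)\le L^2$,
\begin{equation}\label{eq:Vsum}
\E\Big[\sum_{k\le T}W(x_k)+V_T\Big]\le V_0+O(N^{1/3}).
\end{equation}

On stopping, \eqref{eq:test} and Lemma~\ref{lem:prox} give $4\Gamma(x_T)\le(1+\eta)V_T/m_T+O(N^{-2/3})$. The mean of $\|v_t(x_T)\|^2$ over $t$ is $4\Gamma(x_T)$. By Lemma~\ref{lem:env}(i), the conditional mean of $W(\hat x)$ is at most $4\Gamma(x_T)+O(N^{-7/12})$. There are at most $m_T$ calls at $\hat x$, so they contribute at most $(1+\eta)\E V_T+O(N^{5/12})$.

It remains to count the calls inside $\Prox$. The initial run contributes $O(1)$. For $t\le1/2$, Lemma~\ref{lem:prox} and \eqref{eq:sandwich} give $\|w_i-x\|\le8L/\sqrt i+\frac12\sqrt{W(x)}$. As $\nabla f_{1/2}$ is Lipschitz, a run of length $n$ at $x$ contributes $O(nW(x)+\log N)$. Each coin flip is independent of the past, so by \eqref{eq:Vsum} the tests contribute $O(pn\sqrt N+pN\log N)=O(N^{1/3})$ in expectation. The final run contributes $O(N^{1/6})$, because $W(x_T)\le8\Gamma(x_T)=O(N^{-1/2})$.

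The total is at most $(1+\eta)V_0+O(N^{5/12})$, and $V_0\le2\sqrt3(1+2\eta)LR\sqrt N$.
\end{proof}

\section{A nearly matching lower bound}\label{sec:lower}

We construct a function that reveals one coordinate per call, whose subgradients have norm at least $1-o(1)$ until the chain is nearly exhausted. Its Lipschitz constant is about $\tau^{-1/2}$, and each coordinate adds $c\tau$ to its initial gap. The resulting complexity constant is $1/c$.

\subsection{The hard function}

\paragraph{Scalar profile.}
The following lemma is proved in \S\ref{app} of the appendix.

\begin{lem}\label{lem:A}
There are $c\in(0,2/11)$, $u_1\ge u_0>1/2$, and a concave, nondecreasing, piecewise polynomial $C^1$ function $A\colon\rl\to\rl$ with $A(0)=0$ and $A'(0)=1/2$ such that the following hold.
\begin{enumerate}
\item[(i)] We have $A=c$ on $[u_1,\infty)$ and $1/2\le-A''\le3/2$ on $(-\infty,u_1)$. Also, $A(u)\ge-|u|$ for $|u|\le1$.
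\item[(ii)] The function $\beta=c-A$ satisfies $\beta\le(A')^2\le3\beta$.
\item[(iii)] We have $A(u)>u^2/2$ on $(0,u_0)$ and $A(u)\le u^2/2$ on $[u_0,\infty)$.
\item[(iv)] Let $b(u)=0$ for $u\le0$, $b(u)=u^2/(2A(u))$ for $0<u<u_0$, and $b(u)=1$ for $u\ge u_0$. Then $b$ is nondecreasing, it is convex on $(-\infty,u_0]$, and
\begin{equation}\label{eq:ode}
2A'(u)\ge1-b(u),\qquad u\ge0.
\end{equation}
\end{enumerate}
\end{lem}

\paragraph{The chain.}
Fix $\tau\in(0,1]$, $Q\ge1$, and a dimension $d$, and set $D=c\tau d$. Define
\[
\chi(a)=\begin{cases}a,&0\le a\le Q,\\2\sqrt{Qa}-Q,&a>Q.\end{cases}
\]
This function is concave, increasing, $C^1$, and $1$-Lipschitz. Its only role is to control the Lipschitz constant of the chain. For $x\in\rl^d$, write $\xi_j=x_j/\sqrt\tau$ and $\xi_{d+1}=0$. For $i\in[1:d+1]$, let
\[
S_i(x)=\tau\sum_{j<i}\beta(\xi_j),\qquad T_i(x)=\frac12\sum_{j=i}^d(x_j)_+^2,
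\]
and define
\begin{equation}\label{eq:phi}
q_i(x)=-\xi_i-c\tau(i-1)+\chi(S_i(x))-\chi(T_i(x)),\qquad\varphi(x)=\max_iq_i(x)+\|x_-\|.
\end{equation}
We call $i$ \emph{active} at $x$ if it attains the maximum.

\begin{lem}\label{lem:reg}
The function $\varphi$ belongs to $\mathcal W_{1,\Lambda}$ with $\Lambda=\tau^{-1/2}+\sqrt{5Q}+1$. It satisfies $\varphi(0)=0$ and $\varphi\ge-D$. Moreover, for every $x$, every active $i$, and every $g\in\partial\varphi(x)$,
\begin{equation}\label{eq:active}
\xi_i+\chi(T_i)\le D,\qquad\ip gx\ge-(2D+Q).
\end{equation}
\end{lem}

\begin{proof}
Restrict $q_i$ to a line with direction $w$, and denote derivatives along the line by dots. The restriction is $C^1$ and piecewise $C^2$. With $I=\{j<i:\xi_j<u_1\}$, Lemma~\ref{lem:A} and the Cauchy--Schwarz inequality give
\[
\ddot S_i\ge\frac12\sum_{j\in I}w_j^2,\qquad\dot S_i^2\le3S_i\sum_{j\in I}w_j^2.
\]
On pieces where $S_i\le Q$, the function $\chi(S_i)$ is convex. Where $S_i>Q$, its second derivative is
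\[
\chi'(S_i)\Big(\ddot S_i-\frac{\dot S_i^2}{2S_i}\Big)\ge-\sum_{j<i}w_j^2.
\]
The second derivative of $\chi(T_i)$ is at most $\ddot T_i\le\sum_{j\ge i}w_j^2$. Hence each $q_i$, and therefore $\varphi$, is $1$-weakly convex. By the convex maximum and sum rules,
\begin{equation}\label{eq:subdiff}
\partial\varphi(x)=\operatorname{conv}\{\nabla q_i(x):i\text{ active}\}+\partial\|(\cdot)_-\|(x).
\end{equation}

We have $\|\nabla S_i\|^2\le3S_i$, $\|\nabla T_i\|^2=2T_i$, and $a\chi'(a)^2\le Q$. The two gradients have disjoint supports, which gives the Lipschitz constant. Next, $q_i(0)\le0=q_1(0)$ and $q_{d+1}\ge-D$.

For active $i$, the inequalities $q_i\ge q_{d+1}$ and $S_i\le S_{d+1}$ give the first part of \eqref{eq:active}. Concavity gives $uA'(u)\le A(u)\le c$, and we have $2a\chi'(a)\le\chi(a)+Q$. Thus
\[
\ip{\nabla q_i(x)}x=-\xi_i-2T_i\chi'(T_i)-\chi'(S_i)\,\tau\sum_{j<i}\xi_jA'(\xi_j)\ge-(D+Q)-D.
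\]
The last term of \eqref{eq:subdiff} contributes $\|x_-\|\ge0$ to $\ip gx$.
\end{proof}

\subsection{All subgradients are large}

The next lemma is the core of the lower bound. Each $\nabla q_i$ with $i\le d$ is large, but an average of many of them could be small. We rule this out with a potential function that runs along the coordinates.

\begin{lem}\label{lem:slope}
Suppose that $2D<Q^{3/2}$ and $S_{d+1}(x)>Q$. Then every $g\in\partial\varphi(x)$ satisfies
\[
\|g\|\ge\gamma:=\frac{1-2DQ^{-3/2}}{\sqrt{1+4\tau+2/Q}}.
\]
\end{lem}

\begin{proof}
All the vectors in \eqref{eq:subdiff} are entrywise nonpositive, so dropping any of them cannot increase the norm. If $x_-\ne0$, the last term alone has norm $1$. We may therefore assume that $x\ge0$ and $\|g\|\le1$. Then $-g\ge-\sum_i\lambda_i\nabla q_i(x)\ge0$ for a probability vector $\lambda$ supported on active indices.

\emph{Step 1: Removing $\chi$.}
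Let $m\le d$ be the largest index with $S_m\le Q$. By Lemma~\ref{lem:A}(ii),
\begin{equation}\label{eq:mass}
\tau\sum_{j\le m}A'(\xi_j)^2\ge S_{m+1}>Q.
\end{equation}
For $a>Q$, we have $\chi'(a)\ge Q/\chi(a)$. Since $x\ge0$, we also have $\chi(S_i)\le D$. So for $i>m$, the $j$-th entry of $-\nabla q_i$ is at least $(Q/D)\sqrt\tau A'(\xi_j)$ for all $j\le m$. By \eqref{eq:mass} and $\|g\|\le1$, the indices $i>m$ have total weight at most $DQ^{-3/2}$.

Similarly, let $m'$ be the largest index with $T_{m'}>Q$, if there is one. For active $i\le m'$, \eqref{eq:active} gives $\chi(T_i)\le D$. The $j$-th entry of $-\nabla q_i$ is then at least $(Q/D)x_j$ for all $j\ge m'$. These indices also have total weight at most $DQ^{-3/2}$.

Discard both groups and renormalize $\lambda$. It is now supported on active indices with $S_i\le Q$ and $T_i\le Q$. The vector $w=-\sum_i\lambda_i\nabla q_i(x)$ satisfies $\|g\|\ge(1-2DQ^{-3/2})\|w\|$. Writing $G_i=\sum_{j\le i}\lambda_j$, we have
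\[
w_i=\sqrt\tau\,r_i,\qquad r_i=\frac{\lambda_i}\tau+(1-G_i)A'(\xi_i)+G_i\xi_i.
\]

\emph{Step 2: The potential.}
For $i\in[1:m]$, define the threshold
\[
\Xi_i=-c\tau(i-1)+S_i-T_i-\max_jq_j(x).
\]
Since $\chi(S_i)=S_i$ and $\chi(T_i)\le T_i$, we have
\begin{equation}\label{eq:Xi}
\Xi_i\le\xi_i\ \text{ with equality if }\lambda_i>0,\qquad\Xi_{i+1}=\Xi_i-\tau\big(A(\xi_i)-\xi_i^2/2\big).
\end{equation}
Abbreviate $b_i=b(\xi_i)$, and define the following numbers in $[0,1]$:
\[
P_i=1-G_{i-1}(1-b(\Xi_i)),\qquad\widetilde P_i=1-G_i(1-b_i).
\]
Then $P_1=1$. Monotonicity of $b$ gives $P_i\le\widetilde P_i+\lambda_i$, and \eqref{eq:Xi} gives
\begin{equation}\label{eq:dP}
P_i-P_{i+1}=\lambda_i(1-b_i)+G_i\big(b(\Xi_i)-b(\Xi_{i+1})\big).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
r_i\ge\widetilde P_iA'(\xi_i)\quad(i\le m),\qquad P_i-P_{i+1}\le\tau(1-b_i)\big(r_i-\widetilde P_iA'(\xi_i)\big)\quad(i<m).
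\end{equation}
There are three cases.
\begin{itemize}
\item If $\xi_i\ge u_0$, then $b_i=\widetilde P_i=1$. We have $r_i\ge A'(\xi_i)$ because $\xi_i>1/2\ge A'(\xi_i)$. Also $\Xi_{i+1}\ge\Xi_i$, so \eqref{eq:dP} is nonpositive.
\item If $\xi_i=0$, then $b_i=0$ and $\Xi_{i+1}=\Xi_i$. Hence $r_i-\widetilde P_iA'(0)=\lambda_i/\tau$ and $P_i-P_{i+1}=\lambda_i$.
\item If $0<\xi_i<u_0$, differentiating $A(u)b(u)=u^2/2$ gives
\[
r_i-\widetilde P_iA'(\xi_i)=\frac{\lambda_i}\tau+G_i\big(\xi_i-b_iA'(\xi_i)\big)=\frac{\lambda_i}\tau+G_iA(\xi_i)b'(\xi_i)\ge0.
\]
Here $\Xi_{i+1}\le\Xi_i\le\xi_i$, so convexity of $b$ gives
\[
b(\Xi_i)-b(\Xi_{i+1})\le b'(\xi_i)(\Xi_i-\Xi_{i+1})=\tau b'(\xi_i)A(\xi_i)(1-b_i).
\]
Substituting into \eqref{eq:dP} proves \eqref{eq:claim}.
\end{itemize}

\emph{Step 3: Telescoping.}
For $i<m$,
\begin{align*}
P_i^2-P_{i+1}^2\le2P_i(P_i-P_{i+1})
&\overset{a)}\le2\tau(\widetilde P_i+\lambda_i)(1-b_i)\big(r_i-\widetilde P_iA'(\xi_i)\big)\\
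&\overset{b)}\le\tau\big(2\widetilde P_i(1-b_i)r_i-\widetilde P_i^2(1-b_i)^2\big)+2\tau\lambda_ir_i\\
&\overset{c)}\le(1+2\tau)\,\tau r_i^2,
\end{align*}
where $a)$ uses \eqref{eq:claim}, $b)$ uses \eqref{eq:ode}, and $c)$ completes the square and uses $\lambda_i\le\tau r_i$. Summing gives $1-P_j^2\le(1+2\tau)\|w\|^2$ for every $j\le m$.

By \eqref{eq:claim} and \eqref{eq:mass}, $\|w\|^2\ge Q\min_{j\le m}\widetilde P_j^2$. For the minimizing index,
\[
P_j\le\widetilde P_j+\lambda_j\le(Q^{-1/2}+\sqrt\tau)\|w\|.
\]
Hence $1\le(1+4\tau+2/Q)\|w\|^2$, which proves the lemma.
\end{proof}

\subsection{From the chain to arbitrary methods}

\begin{thm}\label{thm:lower}
Let $L,R>0$. There is $N_0$, depending only on $L/R$, such that the following holds for all $N\ge N_0$ and $s\in(0,1)$. Consider any randomized method, defined in every dimension, that queries $z_1,\dots,z_N$ and returns $z_{N+1}$. At each query it may receive the function value and the entire subdifferential. Then there is $f\in\mathcal W_{1,L}$, attaining its minimum and satisfying $f(0)-f_\star\le R^2$, such that
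\[
\E\min_{n\in[1:N+1]}\|\nabla f_s(z_n)\|^2\ge\sqrt{\frac{11}2}\,\frac{LR}{\sqrt N}.
\]
\end{thm}

\begin{proof}
Choose
\[
\tau=\frac R{L\sqrt{cN}},\qquad Q=N^{2/5},\qquad d=N+\Big\lceil\frac{8Q}{c\tau}\Big\rceil,\qquad\varepsilon=\min\Big\{\frac L{\Lambda+1},\frac R{\sqrt{D+1}}\Big\}.
\]
Then $D=(1+o(1))c\tau N$ has order $N^{1/2}$, and $\Lambda=(1+o(1))\tau^{-1/2}$. It follows that
\begin{equation}\label{eq:params}
\gamma=1-o(1),\qquad\varepsilon^2=(1-o(1))\frac{LR}{\sqrt{cN}},
\end{equation}
with error terms depending only on $L/R$. Our function will have the form $f(z)=\varepsilon^2\Phi^\delta(z/\varepsilon)$. Rescaling queries and answers, we may regard the method as running on $\Phi^\delta$.

\emph{Step 1: Embedding.}
Let $U\in\rl^{d'\times d}$ have orthonormal columns. Set $M=D+(\Lambda+1)^2(2D+Q)/\tau$ and
\[
\Phi(z)=\max\big\{\varphi(U^\top z),\ (\Lambda+1)\|z\|-M\big\}.
\]
Since $\varphi(x)\le\Lambda\|x\|$, the second term is strictly larger when $\|z\|>M$.

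Suppose that $S_{d+1}(U^\top y)>Q$ and $v\in\partial\Phi(y)$. We claim that $\|v\|^2\ge\gamma^2-2\tau$. If only one term attains the maximum, this follows from Lemma~\ref{lem:slope} or from $\|v\|=\Lambda+1$. If both do, then $(\Lambda+1)\|y\|\ge M-D$ and
\[
v=(1-\theta)Ug+\theta(\Lambda+1)y/\|y\|
\]
for some $\theta\in[0,1]$ and $g\in\partial\varphi(U^\top y)$. By \eqref{eq:active} and the choice of $M$, the cross term in $\|v\|^2$ is at least $-\tau$. Thus
\[
\|v\|^2\ge(1-\theta)^2\gamma^2+\frac{\theta^2}\tau-\tau\ge\frac{\gamma^2}{1+\tau\gamma^2}-\tau\ge\gamma^2-2\tau.
\]

For $0<\delta\le c\sqrt\tau$, define the open sets $O_n=\{x\in\rl^d:|x_j|<\delta\text{ for all }j\ge n\}$. We next show that
\begin{equation}\label{eq:bad}
\|z\|>M+1\ \text{ or }\ U^\top z\in O_{N+1}\quad\Longrightarrow\quad\|\nabla\Phi_s(z)\|^2\ge\gamma^2-2\tau.
\end{equation}
Let $v=\nabla\Phi_s(z)$ and $y=z-sv$, so that $v\in\partial\Phi(y)$. We may assume that $\|v\|<1$, and hence $\|y-z\|<1$. If $\|z\|>M+1$, then $\|y\|>M$ and $\|v\|=\Lambda+1$, a contradiction. If $U^\top z\in O_{N+1}$, then $A(u)\le u/2$ gives $S_{d+1}(U^\top z)\ge\tau(d-N)c/2\ge4Q$. The bound $\|\nabla S_{d+1}\|^2\le3S_{d+1}$ makes $\sqrt{S_{d+1}}$ Lipschitz with constant $\sqrt3/2$. So $S_{d+1}(U^\top y)>Q$, and the claim applies.

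\emph{Step 2: Revealing one coordinate per call.}
With $\mathbf 1$ the all-ones vector, perturb \eqref{eq:phi} to
\begin{align*}
q_i^\delta(x)&=-\xi_i-c\tau(i-1)-\frac{4\delta i}{\sqrt\tau}+\chi(S_i(x))-\chi(T_i(x-\delta\mathbf1)),\\
\varphi^\delta(x)&=\max_iq_i^\delta(x)+\|(x+\delta\mathbf1)_-\|.
\end{align*}
Define $\Phi^\delta$ from $\varphi^\delta$ as in Step~1. The proof of Lemma~\ref{lem:reg} gives $\varphi^\delta\in\mathcal W_{1,\Lambda}$, and $\varphi^\delta(0)\le0$.

Let $x\in O_n$ and $n\le i\le d$. Then $T_i(x-\delta\mathbf1)=0$, and Lemma~\ref{lem:A}(i) gives
\[
q_{i+1}^\delta(x)-q_i^\delta(x)\le\xi_i-\xi_{i+1}-\tau A(\xi_i)-\frac{4\delta}{\sqrt\tau}<0.
\]
So only indices $i\le n$ attain the maximum on $O_n$. On this set, the corresponding $q_i^\delta$ and the penalty depend only on $x_1,\dots,x_n$. If $\Pi_n$ sets the coordinates after the $n$-th to zero, we conclude that
\begin{equation}\label{eq:chain}
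\varphi^\delta=\varphi^\delta\circ\Pi_n\quad\text{on }O_n.
\end{equation}

The shifted terms are globally Lipschitz, so $e=\sup|\varphi^\delta-\varphi|$ tends to $0$ with $\delta$. Fix $\delta$ so that $e\le\tau s(1-s)/2$. Let $y$ and $y'$ be the proximal points of $\Phi$ and $\Phi^\delta$ at $z$. Adding the two strong convexity inequalities gives $(1/s-1)\|y-y'\|^2\le2e$. Therefore, for every $U$ and $z$,
\begin{equation}\label{eq:stable}
\|\nabla\Phi_s^\delta(z)-\nabla\Phi_s(z)\|\le\sqrt\tau.
\end{equation}

\emph{Step 3: Random rotation.}
Draw $U$ uniformly among matrices with orthonormal columns $U_1,\dots,U_d$. Consider an auxiliary run of the method, with the same random seed, in which the $n$-th query is answered using $\varphi^\delta\circ\Pi_n$ in place of $\varphi^\delta$. In this run, $z_n$ depends only on the seed and on $U_1,\dots,U_{n-1}$. Given these, each $U_j$ with $j\ge n$ is uniform on the unit sphere of a subspace of dimension at least $d'-d$.

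By Chebyshev's inequality and a union bound, except with probability at most
\[
\frac{(N+1)\,d\,(M+1)^2}{\delta^2(d'-d)},
\]
every $n\in[1:N+1]$ satisfies $\|z_n\|>M+1$ or $U^\top z_n\in O_n$. Choose $d'$ to make this failure probability at most $1/N$.

On the good event, the function used for the $n$-th answer agrees with $\Phi^\delta$ near $z_n$, either by \eqref{eq:chain} or because the radial term dominates in both. By induction, the auxiliary run is the true run. Since $O_n\subseteq O_{N+1}$, \eqref{eq:bad} and \eqref{eq:stable} apply to every $z_n$. Averaging over $U$ gives a fixed $U$ for which
\[
\E\min_{n\in[1:N+1]}\|\nabla\Phi_s^\delta(z_n)\|^2\ge\Big(1-\frac1N\Big)\Big(\sqrt{\gamma^2-2\tau}-\sqrt\tau\Big)^2=1-o(1).
\]

\emph{Step 4: Scaling.}
The function $\Phi^\delta\in\mathcal W_{1,\Lambda+1}$ is coercive, with $\Phi^\delta(0)\le0$ and $\Phi^\delta\ge-D-1$. Hence $f(z)=\varepsilon^2\Phi^\delta(z/\varepsilon)$ belongs to $\mathcal W_{1,L}$, attains its minimum, and satisfies $f(0)-f_\star\le R^2$. Moreover, $\nabla f_s(z)=\varepsilon\nabla\Phi_s^\delta(z/\varepsilon)$. The theorem follows from \eqref{eq:params}, because $1/c>11/2$ strictly.
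\end{proof}

Selecting the subgradient of least norm defines an exact oracle, and also a stochastic one. Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:det} and Corollary~\ref{cor:rand} therefore proves our main result.

\begin{cor}\label{cor:main}
Fix $L,R>0$ and $s\in(0,1)$. Let $\mathcal R_N^\star$ be the infimum, over methods making $N$ calls, of the worst-case value of $\E\|\nabla f_s(\hat x)\|^2$ over $f\in\mathcal W_{1,L}$, initial points satisfying \eqref{eq:init}, and oracles. Then
\[
\sqrt{\frac{11}2}\le\liminf_{N\to\infty}\frac{\sqrt N\,\mathcal R_N^\star}{LR}\le\limsup_{N\to\infty}\frac{\sqrt N\,\mathcal R_N^\star}{LR}\le\sqrt{\frac{27}4}.
\]
This holds for deterministic methods with exact oracles, for randomized methods with exact oracles, and for randomized methods with stochastic oracles.
\end{cor}

\noindent\textbf{Remark.}
The improvement over \eqref{eq:source} is in the leading term. The error terms in Corollary~\ref{cor:rand} and Theorems~\ref{thm:det} and~\ref{thm:mean} decay slowly, and \eqref{eq:source} can be the smaller bound for moderate $N$.

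\section{Conclusion}

We have shown three things. First, searching over the proximal parameter reduces the asymptotic number of oracle calls by the factor $64/27$ relative to the guarantees of \cite{DD,DVR}. Second, no first-order method can save more than a further factor of $27/22$. Third, the constant $4$ can be lowered even when every queried point is counted.

We have not determined the exact minimax constant, and we do not claim that either endpoint in Corollary~\ref{cor:main} is sharp. Closing this gap, narrowing the larger gap for the mean over all queries, and reducing the lower-order terms are natural next steps.

\section{Appendix}

\subsection{Construction of the scalar profile}\label{app}

We prove Lemma~\ref{lem:A}. Equality in \eqref{eq:ode} is the equation $2AA'=A-u^2/2$. Truncating its power series solution and rounding the coefficients suggests
\[
p(u)=\frac u2-q(u),\qquad q(u)=\frac{u^2}4+\frac{u^3}{12}+\frac{u^4}{20}+\frac{u^5}{27}+\frac{u^6}{32}.
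\]

\paragraph{Differential inequality.}
Expanding $p^2$ gives $2pp'-p+u^2/2=(q^2)'-(uq'-u^2/2)$. We have
\begin{align*}
uq'-\frac{u^2}2&=\frac14u^3+\frac15u^4+\frac5{27}u^5+\frac3{16}u^6,\\
(q^2)'&=\frac14u^3+\frac5{24}u^4+\frac{23}{120}u^5+\frac{203}{1080}u^6+\cdots,
\end{align*}
where the omitted coefficients are positive. Comparing coefficients yields
\begin{equation}\label{eq:poly}
2p(u)p'(u)\ge p(u)-u^2/2,\qquad u\ge0.
\end{equation}

\paragraph{Maximum value.}
The function
\[
-p''(u)=\frac12+\frac u2+\frac35u^2+\frac{20}{27}u^3+\frac{15}{16}u^4
\]
is increasing on $[0,\infty)$. It equals $1/2$ at $0$, exceeds $1$ at $0.6$, and is below $1.4$ at $0.63$. Exact evaluation gives $p(0.6)=0.181182$ and $p'(0.6)=0.02822$. So the maximizer $u_1$ of $p$ on $[0,\infty)$ lies in $(0.6,0.63)$, and
\[
c:=p(u_1)\le p(0.6)+\tfrac12p'(0.6)^2<0.1816<\frac2{11}.
\]

\paragraph{Verification of the properties.}
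Define
\[
A(u)=\begin{cases}u/2-u^2/4,&u\le0,\\p(u),&0\le u\le u_1,\\c,&u\ge u_1.\end{cases}
\]
This function is concave, nondecreasing, and $C^1$, and it satisfies (i). For $u<u_1$,
\[
A'(u)^2=\int_u^{u_1}2A'(-A''),\qquad\beta(u)=\int_u^{u_1}A',
\]
so (i) implies (ii).

The function $A(u)-u^2/2$ is strictly concave, vanishes at $0$, and is positive at $0.6$. By \eqref{eq:poly}, it is nonpositive at $u_1$. It therefore has a unique positive root $u_0\in(0.6,u_1]$, which gives (iii).

The map $(u,a)\mapsto u^2/(2a)$ is jointly convex and nonincreasing in $a>0$, and $A$ is concave. Hence $b$ is convex on $(0,u_0]$. It is nonnegative and tends to $0$ at $0$, so it is nondecreasing and its extension by $0$ is convex. On $(0,u_0)$, inequality \eqref{eq:ode} is \eqref{eq:poly} divided by $A(u)$. It holds with equality at $0$, and it reduces to $A'\ge0$ on $[u_0,\infty)$. This proves (iv). \qed

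\end{document}
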